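# Learning from Perfectly Private Similarity Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertain similarity learning enlarges a similar pair to a triplet so that one exposed label does not give away the others. The labels in such a triplet are nevertheless dependent. We ask how large a group must be if any $t$ exposed labels are to reveal nothing about another, whatever the class prior. For $K$ classes, we prove that the minimum is exactly $t+2+2\lceil (t+2)/(2K-2)\rceil$, attained by determinants of similarity matrices. We also find the smallest private group from which the classes can be identified. Against one exposure, it has seven members when $K=2$ and six when $K\ge3$. Finally, we determine the minimax rate of binary classification from private groups for every $t$. For one exposure, VC dimension $d$ and $n$ groups, it is $(d/n)^{1/8}$, and larger groups cannot improve it.

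## Introduction

Similarity supervision lets an annotator compare people without naming their classes. Its weakness is that one exposed label in a similar pair determines the other. Wei et al. (2025) therefore release a triplet $(x,\{x',x''\})$ conditioned on $y=y'$ or $y=y''$, and describe this as full privacy protection.

The protection is partial. With two balanced classes, exposing $y$ lets an adversary guess $y'$ with probability $2/3$. Exposing two different labels $y$ and $y'$ determines $y''$. This suggests a question: **how many members does a similarity group need for exposure to reveal nothing, and what can still be learned from it?**

Parity is the obvious candidate, but it hides labels only when the classes are balanced. We want a rule that uses only same/different judgments and works at every prior. Our contributions are as follows.

(1) We determine the smallest size of a nonconstant private rule for every number of classes and exposures. Knowing a nonuniform prior saves at most one member.

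(2) We determine the smallest size of a private rule that identifies the classes. It is larger by zero, one or two, according to an explicit criterion.

(3) For two classes, we prove upper and lower bounds on the excess risk that match in sample size, VC dimension and confidence. A smallest identifying rule attains them.

## Related Work

**Similarity and Unlabeled Learning.** Bao, Niu, and Sugiyama (2018) learn from similar pairs by exploiting the shift between the marginal of a pair member and that of an unlabeled point. Wei et al. (2025) and Huang et al. (2025) use such shifts for triplets and longer tuples. We show that perfect privacy forces the shift to vanish. Bao et al. (2022) use the dependence within a pair and obtain an $n^{-1/4}$ bound that remains valid for balanced classes. We adopt their risk criterion.

**Perfect Sample Privacy.** Rassouli, Rosas, and Gündüz (2019) study outputs that are independent of each individual sample. Rosas et al. (2020) extend this to subsets of samples, which is the closest earlier notion to ours. Their channels are built for a given distribution and may use the names of its values. Our rules must serve all priors and cannot use class names. To our knowledge, neither the minimum size nor the learning rate was known in this setting.

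**Determinantal Constructions.** Removing an unknown bias by antisymmetry goes back to von Neumann (1951). Kong (2020) uses products of two determinants for prior-free peer prediction. Our lower bounds on size use classical Schur–Weyl theory. The two-column case of Lemma 8 belongs to the restriction problem treated by Narayanan et al. (2021).

## Methodology

We first translate privacy into an algebraic condition. We then give the two size theorems and the estimation error bounds.

### Preliminaries

**Similarity Rules.** A population is a law of $(x,y)$ with $y\in[K]$, $K\ge2$. Its prior $\pi$ has positive entries, its feature law is $P_X$, and its vector of posterior probabilities is $\eta(x)$.

A *similarity rule* of size $k$ is a nonzero function $a:[K]^k\to[0,1]$ that is *invariant*, meaning unchanged when the classes are renamed. Equivalently, it depends only on which members share a class. The annotator draws $k$ independent records and a bit $B\sim\mathrm{Bernoulli}(a(y_1,\dots,y_k))$. If $B=1$, the ordered features $(x_1,\dots,x_k)$ are released. Similar pairs and uncertain triplets are examples.

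**Forms and Width.** Identify class $c$ with the basis vector $e_c$, and extend each function $g:[K]^k\to\mathbb R$ to a multilinear form on $\mathbb R^K$. Averaging over a label with law $\pi$ then amounts to inserting $\pi$ as an argument. Write $\mathbf 1$ for the all-ones vector and $W=\mathbf 1^\perp$.

A form has *width at most $\ell$* if it vanishes whenever $\ell+1$ of its arguments are the same vector. A *panel* is a set of arguments in which the form is alternating, and a single argument counts as a panel. By the pigeonhole principle, a form whose arguments split into $\ell$ panels has width at most $\ell$.

### Perfectly Private Similarity Learning

**Definition 1 (Privacy under $t$ Exposures).** *Let $t\ge1$. A rule is $t$-private if, under every prior, any $t+1$ or fewer labels of a released group are mutually independent.*

Throughout, put
$$r=t+2,\qquad w=2\left\lceil\frac{r}{2K-2}\right\rceil,\qquad s=(K-1)w-r .\tag{1}$$
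Thus $0\le s\le 2K-3$.

Definition 1 appears to let the marginals of a released group differ from the prior. They cannot.

**Lemma 2.** *A rule is $t$-private if and only if there is a constant $\bar a$ such that*
$$P(B=1\mid (y_i)_{i\in S})=\bar a\quad\text{for every prior and every }|S|\le t+1.\tag{2}$$
*If $k<r$, this forces $a$ to be constant. If $k\ge r$, it is equivalent to $g=a-\bar a$ having width at most $k-r$.*

Appendix A gives the proof. Any $t+1$ complete records in a released group therefore look exactly like independent draws from the population. In particular, an estimator that breaks groups into single points sees only unlabeled data.

Conversely, every nonzero invariant form $g$ of width at most $k-r$ gives a nonconstant $t$-private rule
$$a=\tfrac12\left(1+g/\max\nolimits_y|g(y)|\right),\tag{3}$$
which releases each group with probability $1/2$.

**Determinantal Rules.** For $m\le K$, define
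$$D_{2m}(u_1,\dots,u_m;v_1,\dots,v_m)=\det[\langle u_i,v_j\rangle]_{i,j\le m}.$$
On labels, this is the determinant of the same/different matrix between two panels. For $m\ge2$, obtain $D_{2m-1}$ by fixing $u_m=\mathbf 1$. For each $2\le i\le 2K$, the form $D_i$ is invariant and has $i$ arguments in two panels. Products of these forms are always taken on disjoint arguments.

**Theorem 3.** *A nonconstant $t$-private rule of size $k$ exists if and only if*
$$k\ \ge\ k_0:=t+2+2\left\lceil\frac{t+2}{2K-2}\right\rceil .$$
*Size $k_0$ is attained by (3) with $g=D_{2K-s}\,D_{2K}^{\,w/2-1}$.*

Appendix B gives the proof. Very little of this size is due to ignorance of the prior.

**Proposition 4.** *Suppose a nonconstant rule makes $B$ independent of any $t+1$ labels at one nonuniform prior. Then $k\ge r+\lceil r/(K-1)\rceil\ge k_0-1$.*

Appendix C gives the proof.

**Identifying the Classes.** A nonconstant rule may still leave the decision boundaries undetermined. Call a population *nondegenerate* if its $K$ class-conditional laws are linearly independent. A rule *identifies the classes* if, among nondegenerate populations, $P_X$ and the law of a released group determine $\eta$ up to renaming.

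**Theorem 5.** *A $t$-private rule of size $k$ that identifies the classes exists if and only if $k\ge k_1$, where*
$$k_1=\begin{cases}k_0+2,& s=0,\\ k_0+1,& K\ge3,\ s\ge1,\text{ and }(s\le2\text{ or }w=2),\\ k_0,&\text{otherwise.}\end{cases}$$

Appendix D gives the proof and explicit rules. Below size $k_1$, every private rule has a continuous symmetry that moves the decision boundaries while preserving the law of the data.

For $K=2$, write labels as $\pm1$. An identifying rule of size $k_1$ is $a=(1+g)/2$ with
$$g=\chi\prod_{j=1}^{r}\frac{y_j-y_j'}2,\qquad \chi=\begin{cases}y_0,&r\text{ odd},\\ (1+y_0y_0')/2,&r\text{ even}.\end{cases}\tag{4}$$

### Estimation Error Bound

Let $K=2$, and let $\mathcal H$ be a countable class of $\pm1$ classifiers with VC dimension $d\ge1$. Since class names are unobservable, we use
$$R(h)=\min\{P(h(x)\ne y),\,P(-h(x)\ne y)\},\qquad \mathcal E(h)=R(h)-\inf_{f\in\mathcal H}R(f).$$
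The annotator examines $n$ independent groups. Let $p$ be the odd and $q$ the even member of $\{t+2,t+3\}$. For $0<\delta\le1/20$ and $n\ge d+\log(1/\delta)$, put
$$\rho=\left(\frac dn\right)^{1/(2q)}+\left(\frac{\log(1/\delta)}n\right)^{1/(2p+2)} .$$

**Theorem 6.** *There is a learner that uses the groups released by rule (4) and $2n$ unlabeled points, with the following guarantee. For every population, with probability at least $1-\delta$,*
$$\mathcal E(\hat h)\le C_t\min\left\{\rho,\ \Gamma^{-p}\sqrt{\frac{d+\log(1/\delta)}n}\right\},$$
*where $\Gamma=\sup_{h\in\mathcal H}|\mathrm{Cov}(y,h(x))|$ and $C_t$ depends only on $t$.*

Appendix E gives the learner and the proof. The learner does not need the prior. It retains the parametric rate at each fixed population with $\Gamma>0$, and its worst-case rate is optimal.

**Theorem 7.** *Let $d\ge4$. Take any $t$-private rule of size $k$ and any learner, even one that knows $P_X$ and also sees the rejected groups.*

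*(a) For some population, $\mathcal E(\hat h)\ge\frac1{80}(d/n)^{1/(2q)}$ with probability greater than $1/20$.*

*(b) For some population, $\mathcal E(\hat h)\ge\rho/C_k$ with probability greater than $\delta$, where $C_k$ depends only on $k$.*

Appendix F gives the proof. Part (a) does not involve $k$. For odd $t$ and fixed confidence, the minimax rate over rules of all sizes is therefore $(d/n)^{1/(2t+6)}$.

## Examples

The results are exact, so we give values in place of experiments. Each entry is $k_0\,/\,k_1$.

| Exposures $t$ | $K=2$ | $K=3$ | $K=4$ | $K=10$ |
|---|---|---|---|---|
| 1 | 7 / 7 | 5 / 6 | 5 / 6 | 5 / 6 |
| 2 | 8 / 10 | 6 / 8 | 6 / 7 | 6 / 7 |
| 3 | 11 / 11 | 9 / 9 | 7 / 8 | 7 / 8 |
| 4 | 12 / 14 | 10 / 11 | 8 / 10 | 8 / 9 |
| 5 | 15 / 15 | 11 / 12 | 11 / 11 | 9 / 10 |

No nonconstant rule on three or four members withstands even one exposure. For every $K\ge3$, the following six-member form gives a smallest $1$-private identifying rule:
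$$g=D_4(y_1,y_2;y_3,y_4)\,\big(\mathbb 1[y_5\in\{y_1,y_2\}]-\mathbb 1[y_6\in\{y_1,y_2\}]\big).$$
Its privacy can be checked directly. Any two members leave one of the three pairs untouched, and swapping that pair reverses the sign of $g$.

## Conclusion

Similarity supervision can withstand label exposure perfectly, at every prior, and still identify the classes. We have determined the group size this requires and, for two classes, its worst-case statistical cost.

## A. Proof of Lemma 2

Equation (2) implies privacy by Bayes' rule. For the converse, fix $\pi$ and put $\theta_c=\log\pi_c$. The priors $\pi_\xi(c)\propto e^{\xi\theta_c}$, $0\le\xi\le1$, run from the uniform prior to $\pi$.

Let $\nu_\xi\propto a\,\pi_\xi^{\otimes k}$ be the law of the released labels, and let $\mu_\xi$ be its $i$th marginal. Pairwise independence gives
$$\frac{d}{d\xi}\mu_\xi(c)=\sum_{j}\mathrm{Cov}_{\nu_\xi}\big(\mathbb 1[y_i=c],\theta_{y_j}\big)=\mu_\xi(c)\big(\theta_c-\langle\mu_\xi,\theta\rangle\big).$$
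The path $\pi_\xi$ solves the same differential equation. Moreover, $\mu_0$ is uniform because $a$ is invariant. By uniqueness, $\mu_\xi=\pi_\xi$.

Any $t+1$ or fewer released labels thus have their original product law, so $B$ is independent of them. The release probability is constant along the path, because
$$\frac d{d\xi}\log \mathbb E_{\pi_\xi}a=\sum_j\big(\mathbb E_{\nu_\xi}\theta_{y_j}-\langle\pi_\xi,\theta\rangle\big)=0 .$$
This proves (2). If $k<r$, taking $S=[k]$ shows that $a$ is constant.

For $k\ge r$, equation (2) says that $g$ vanishes when $k-t-1$ arguments equal a prior $\pi$ and the others are basis vectors. By linearity the others may be arbitrary. The expression is a homogeneous polynomial in $\pi$, so it vanishes for all priors exactly when it vanishes on $\mathbb R^K$. This is the width condition. ∎

## B. Proof of Theorem 3

A matrix $A$ acts on forms by $(A\cdot g)(u_1,\dots,u_k)=g(A^\top u_1,\dots,A^\top u_k)$. This is the usual action on $V^{\otimes k}$, where $V=\mathbb C^K$. We use three standard facts (Fulton and Harris 1991, Lectures 3, 4, 6 and 15).

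1. Every $GL_K$-submodule of $V^{\otimes k}$ is a direct sum of Schur modules $S_\lambda V$, where $\lambda$ is a partition of $k$ with at most $K$ parts. Each $S_\lambda V$ contains a nonzero vector of weight $\lambda$. It embeds in $V^{\otimes k}$, and also in the tensor product of the exterior powers of $V$ given by the column lengths of $\lambda$.
2. If $\lambda_1\le\ell$, then $S_\lambda V\cong\det^\ell\otimes(S_\mu V)^*$, where $\mu_i=\ell-\lambda_{K+1-i}$.
3. The complexified exterior powers $\Lambda^iW$, $0\le i<K$, are irreducible and pairwise nonisomorphic under class permutations.

**Lemma 8.** *Let $g\ne0$ be an invariant form with $k$ arguments and width at most $\ell$. Put $j=K\ell-k$.*

*(a) We have $j\ge0$, and $j\ge K-1$ if $\ell$ is odd.*

*(b) If $\ell$ is odd and $j=K-1$, then every $A$ with $A\mathbf 1=\mathbf 1$ and $\det A=1$ fixes $g$.*

*(c) If $\ell=2$, or if $\ell$ is even and $j\le2$, then every rotation with $A\mathbf 1=\mathbf 1$ fixes $g$.*

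*Proof.* The forms of width at most $\ell$ make up a $GL_K$-submodule. Decompose it into Schur modules. A vector of weight $\lambda$ is nonzero on some label sequence with $\lambda_1$ copies of class 1, so every summand has $\lambda_1\le\ell$. Hence $j\ge0$.

The components of $g$ in the summands are again invariant, and it suffices to treat each nonzero component. By facts 1 and 2, its summand embeds in $\det^\ell\otimes(V^*)^{\otimes j}$. The component thus corresponds to a nonzero $j$-linear form $T$ satisfying
$$T(\sigma y_1,\dots,\sigma y_j)=\mathrm{sgn}(\sigma)^\ell\,T(y_1,\dots,y_j)$$
for every class permutation $\sigma$.

Suppose $\ell$ is odd. If a sequence omits two classes, transposing them shows that $T$ vanishes on it. So $j\ge K-1$. When $j=K-1$, the remaining sequences form one orbit, and $T$ is a multiple of $\det(\mathbf 1,v_1,\dots,v_{K-1})$. This proves (a) and (b).

Suppose $\ell$ is even and $j\le2$. Then $T$ is a constant, a multiple of $\langle\mathbf 1,v\rangle$, or a combination of $\langle\mathbf 1,v\rangle\langle\mathbf 1,v'\rangle$ and $\langle v,v'\rangle$. The stated rotations fix all of these.

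Finally, suppose $\ell=2$. Each summand embeds in some $\Lambda^bV\otimes\Lambda^{b'}V$. Under orthogonal maps fixing $\mathbf 1$, we have $\Lambda^bV\cong\Lambda^bW\oplus\Lambda^{b-1}W$. By fact 3 and Schur's lemma, a permutation-invariant element of $\Lambda^iW\otimes\Lambda^{i'}W$ is zero unless $i=i'$. In that case it is a multiple of the inner product, which rotations fix. ∎

**Necessity.** Apply Lemma 8(a) with $\ell=k-r$. It gives $r\le(K-1)\ell$ for even $\ell$, and $r\le(K-1)(\ell-1)$ for odd $\ell$. In either case $\ell\ge w$, so $k\ge k_0$.

**Sufficiency.** Take the first argument to be $\alpha$, every other free $u_i$ to be $e_i$, and $v_i=e_i$. Then
$$D_{2m}=\alpha_1,\qquad D_{2m-1}=\alpha_1-\alpha_m .\tag{5}$$
So every $D_i$ is nonzero. The product in the theorem has $Kw-s=r+w$ arguments and $w$ panels, and (3) applies. Larger sizes are obtained by appending ignored members. ∎

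## C. Proof of Proposition 4

Since the rule is nonconstant, $k\ge r$. Put $\ell=k-r$ and $g=a-\mathbb E_\pi a$. The hypothesis says that $g$ vanishes when $\ell+1$ arguments equal $\pi$. By invariance, the same holds for every permutation of $\pi$.

The only permutation-invariant subspaces of $\mathbb R^K$ are $0$, $\mathbb R\mathbf 1$, $W$ and $\mathbb R^K$. As $\pi$ lies in neither $\mathbb R\mathbf 1$ nor $W$, its permutations contain a basis. The form $g$ is nonzero on some sequence of these basis vectors, and each can occur at most $\ell$ times. Thus $r+\ell\le K\ell$. The last inequality of the proposition follows from $2\lceil z/2\rceil\le\lceil z\rceil+1$. ∎

## D. Proof of Theorem 5

For a private rule, the released features have density
$$1+g(\eta(x_1),\dots,\eta(x_k))/\bar a\tag{6}$$
with respect to $P_X^{\otimes k}$. Appending an ignored member preserves privacy and identification. It therefore suffices to exclude size $k_1-1$ and to construct a rule of size $k_1$.

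**Step 1: Necessity.** Constant rules identify nothing, so Theorem 3 settles the case $k_1=k_0$.

If $s=0$ and $k=k_0+1$, then $\ell=k-r=w+1$ is odd and $K\ell-k=K-1$. Lemma 8(b) applies. In the middle case of the theorem, $k=k_0$ gives $\ell=w$ and $K\ell-k=s$. Lemma 8(c) applies, with $K\ge3$. Either way, $g$ is fixed by matrices $A\ne I$ arbitrarily close to $I$ with $A\mathbf 1=\mathbf 1$.

Let $x$ be uniform on a small ball around the center of the probability simplex. The posteriors $\eta(x)=x$ and $\eta'(x)=A^\top x$ define nondegenerate populations with the same density (6). They are not related by a permutation.

**Step 2: A criterion for identification.** Let $g\ne0$ come from a private rule. We claim that the rule identifies the classes if the only invertible matrices fixing both $g$ and $\mathbf 1$ are permutation matrices.

Suppose $\eta$ and $\eta'$ give the same density (6). Nondegeneracy means that $J\alpha=\langle\alpha,\eta(\cdot)\rangle$ and $J'\alpha=\langle\alpha,\eta'(\cdot)\rangle$ are injective maps into $L^2(P_X)$. We have $J^{\otimes k}g=J'^{\otimes k}g$.

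Let $U_i\subseteq\mathbb R^K$ be the span of the vectors obtained by fixing all arguments of $g$ except the $i$th. The corresponding span for $J^{\otimes k}g$ is $JU_i$, so $JU_i=J'U_i$. Each $U_i$ is permutation-invariant. Since $g$ is not constant on labels, some $U_i$ contains $W$.

Also $J\mathbf 1=J'\mathbf 1$, so $J$ and $J'$ have the same range. Hence $J'=JA$ for an invertible $A$ fixing $g$ and $\mathbf 1$. Since $\eta'=A^\top\eta$, the claim follows.

**Step 3: Two classes.** The form (4) is invariant and has $k_1$ arguments in $k_1-r$ panels, so it gives a private rule. An invertible matrix fixing $\mathbf 1$ acts on the mean $z$ of a label by $z\mapsto\alpha z+\beta$. For odd and even $r$ respectively, fixing $g$ requires
$$\alpha^r(\alpha z_0+\beta)=z_0,\qquad \alpha^r\big(1+(\alpha z_0+\beta)(\alpha z_0'+\beta)\big)=1+z_0z_0' .$$
Each identity forces $\beta=0$ and $\alpha=\pm1$. Step 2 applies.

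**Step 4: At least three classes.** Let $1\le m\le K-1$, and regard a panel of $m$ vectors as a $K\times m$ matrix. Write $u_I$ for the rows of $u$ indexed by $I$, and $\mathbf 1_I$ for the indicator of $I$. Set
$$Z(u;v)=\sum_{|I|=m}\det(u_I)\det(v_I)\,\mathbf 1_I .$$
This map is alternating in $u$ and in $v$, and it commutes with class permutations. Let $H=D_i\,D_{2K}^{\,b}$, and insert $Z$ as the first argument of $D_i$:
$$g(u;v;z)=H(Z(u;v),z).$$
The form $g$ is invariant and has $2m+i-1+2Kb$ arguments. They split into $2b+4$ panels, or into $2b+3$ panels if $i\le3$. Choose the parameters as follows.

| Case | $m$ | $i$ | $b$ | Size | Panels |
|---|---|---|---|---|---|
| $k_1=k_0$ | $K-1$ | $2K-s+3$ | $w/2-2$ | $k_0$ | $w$ |
| $k_1=k_0+1$ | $K-\lceil s/2\rceil$ | $2+(s\bmod 2)$ | $w/2-1$ | $k_0+1$ | $w+1$ |
| $k_1=k_0+2$ | $K-1$ | $5$ | $w/2-1$ | $k_0+2$ | $w+2$ |

In each row the size exceeds the number of panels by $r$, which gives privacy. It remains to check that $g\neq0$ and that Step 2 applies.

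Write $H(\alpha,z)=\langle\alpha,L(z)\rangle$. The span of the vectors $L(z)$ is permutation-invariant, and by (5) it is not contained in $\mathbb R\mathbf 1$. So it contains $W$.

For fixed $u$, let $\varrho(u)$ be the dimension of the span of the functions $z\mapsto g(u;v;z)$ as $v$ varies. Taking the columns of $v$ to be basis vectors shows that this is the span of
$$z\mapsto\langle\mathbf 1_I,L(z)\rangle\qquad\text{over all }I\text{ with }\det u_I\ne0 .$$

Suppose $u$ has rank $m$. If its columns span a coordinate subspace, exactly one $I$ occurs. Then $\varrho(u)=1$, because $\mathbf 1_I$ is not orthogonal to $W$. In particular, $g\ne0$.

Otherwise, reduced column echelon form exhibits two nonzero minors whose index sets $I,I'$ differ by one exchange. Since $K\ge3$, the vectors $\mathbf 1_I,\mathbf 1_{I'},\mathbf 1$ are linearly independent. The first two therefore give independent functionals on $W$, and $\varrho(u)\ge2$.

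If an invertible $A$ fixes $g$, then $\varrho(A^\top u)=\varrho(u)$. So $A^\top$ permutes the $m$-dimensional coordinate subspaces. Taking intersections, it permutes the coordinate axes. Together with $A\mathbf 1=\mathbf 1$, this makes $A$ a permutation matrix. ∎

## E. Proof of Theorem 6

Write $\bar y=\mathbb Ey$, $\mu(h)=\mathbb Eh(x)$ and $c(h)=\mathrm{Cov}(y,h(x))$. Then
$$\phi(h):=\mathbb E[yh(x)]=\bar y\,\mu(h)+c(h),\qquad R(h)=\tfrac12(1-|\phi(h)|).$$

**Unbiased moments.** Attach two unlabeled points $\tilde x,\tilde x'$ to each group. Put $\Delta_jf=f(x_j)-f(x_j')$ for $1\le j\le r$, and
$$\Delta_0f=f(x_0)-f(\tilde x),\qquad \Delta_0'f=f(x_0')-f(\tilde x'),\qquad \Pi_f=\prod_{j=1}^r\Delta_jf .$$
Each statistic $\psi$ below has mean zero, so $\mathbb E[2B\psi]=\mathbb E[g\psi]$. We compute this from independence and the identities $\mathbb E[\frac12(y_j-y_j')\Delta_jf]=\mathbb E[y_0\Delta_0f]=c(f)$.

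| $\psi$, odd $r$ | $\psi$, even $r$ | $\mathbb E[2B\psi]$ |
|---|---|---|
| $\Delta_0h\,\Pi_f$ | $2\Delta_1h\prod_{j=2}^r\Delta_jf$ | $F(h,f)=\kappa\,c(h)c(f)^{q-1}$ |
| $\Pi_f$ | $2\Delta_0f\,\Pi_f$ | $M=\bar y\,c(f)^p$ |
| $\Delta_0f\,\Pi_f$ | $2\Delta_0f\,\Delta_0'f\,\Pi_f$ | $N=c(f)^{p+1}$ |

Here $\kappa=1$ for odd $r$ and $\kappa=1+\bar y^2$ for even $r$. The empirical averages of $2B\psi$ use the features of released groups only.

**The learner.** For a constant $C$ depending on $t$, put
$$\epsilon=C\sqrt{\frac{d+\log(1/\delta)}n},\qquad\epsilon_0=C\sqrt{\frac{\log(1/\delta)}n},\qquad \tau=\max\{\epsilon^{1/q},\epsilon_0^{1/(p+1)}\}.$$

1. Compute $\hat\mu$ from the unlabeled points and $\hat F$ from the first half of the groups. Choose $f\in\mathcal H$ maximizing $\hat F(f,f)$.
2. If $\hat F(f,f)<3\tau^q$, output a maximizer of $|\hat\mu(h)|$ over $\mathcal H$.
3. Otherwise, compute $\hat M,\hat N$ for this $f$ from the second half. Output a maximizer over $\mathcal H$ of $|\hat S(h)|$, where
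$$\hat S(h)=\hat M\hat\mu(h)+\hat N\hat\theta(h),\qquad\hat\theta(h)=\hat F(h,f)/\hat F(f,f).$$

**Concentration.** The statistic defining $F$ is a fixed linear combination of terms, each equal to $B$ times a product of $q$ values of $h$ and $f$. By Sauer's lemma, these products form classes of VC dimension $O_t(d)$. Empirical means over a class of VC dimension $d'$ are uniformly accurate to $O(\sqrt{(d'+\log(1/\delta))/n})$ with probability $1-\delta$ (Vershynin 2018, Section 8.3, with McDiarmid's inequality).

Apply this to $\hat F$ and $\hat\mu$, and apply Hoeffding's inequality to $\hat M,\hat N$ conditionally on $f$. For $C$ large enough, with probability at least $1-\delta$,
$$\sup|\hat F-F|,\ \sup|\hat\mu-\mu|\le\epsilon,\qquad|\hat M-M|,\ |\hat N-N|\le\epsilon_0 .$$
We work on this event. Since $q\le p+1$, we have $\tau=O_t(\rho)$. We may assume $\tau\le1$, as both bounds are otherwise trivial. Then $\tau^{p+1}\le\epsilon\le\tau^q$.

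**The learner stops at step 2.** Here $\Gamma^q\le3\tau^q+\epsilon$, so $\Gamma\le2\tau$. Since $|\phi-\bar y\mu|\le\Gamma$ on $\mathcal H$,
$$\mathcal E(\hat h)\le\Gamma+\epsilon\le3\tau\le3\cdot2^p\,\epsilon/\Gamma^p .$$

**The learner reaches step 3.** Put $b=|c(f)|\le1$. We have $\kappa b^q\ge2\tau^q\ge2\epsilon$, so $b\ge\tau$ and $\hat F(f,f)\ge b^q/2$. The choice of $f$ gives $\kappa\Gamma^q\le\kappa b^q+2\epsilon\le2\kappa b^q$, so $\Gamma\le2b$.

Thus $\theta(h)=c(h)/c(f)$ satisfies $|\theta|\le2$. Since $F(h,f)=\theta(h)F(f,f)$,
$$|\hat\theta-\theta|\le\frac{3\epsilon}{\hat F(f,f)}\le\min\{1,\,6\epsilon/b^q\}.$$
The population score is $S=M\mu+N\theta=c(f)^p\phi$. It follows that
$$\sup|\hat S-S|\le4\epsilon_0+b^p\epsilon+6b^{p+1-q}\epsilon,$$
and hence
$$\mathcal E(\hat h)\le\frac{\sup|\hat S-S|}{b^p}\le\frac{4\epsilon_0}{b^p}+\frac{7\epsilon}{b^{q-1}} .$$
This is at most $11\tau$ because $b\ge\tau$. It is also at most $11\cdot2^p\epsilon/\Gamma^p$, because $b\ge\Gamma/2$ and $q-1\le p$. ∎

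## F. Proof of Theorem 7

Write the rule as a multilinear polynomial $a(z)=\bar a+\sum_{S\ne\emptyset}a_S\prod_{i\in S}z_i$ in the $\pm1$ labels. With $\zeta(x)=\mathbb E[y\mid x]$, we have $P(B=1\mid x_1,\dots,x_k)=a(\zeta(x_1),\dots,\zeta(x_k))$.

Invariance removes the terms of odd degree. Equation (2) at the uniform prior removes those of degrees $1,\dots,r-1$. So only $|S|\ge q$ remain. Since $0\le a\le1$,
$$\sum_{S\ne\emptyset}a_S^2\le\bar a(1-\bar a),\qquad|a_S|\le b:=\min\{\bar a,1-\bar a\}.$$
We assume $b>0$. Otherwise the rule is constant, and all divergences below are zero.

**Part (a).** Put $d'=\lfloor d/2\rfloor\ge2$ and $\gamma=(d'/(20n))^{1/(2q)}$. Let $P_X$ be uniform on $2d'$ shattered points, denoted $(j,\pm)$. For a uniformly random $\sigma\in\{\pm1\}^{d'}$, set $\zeta(j,\pm)=\pm\gamma\sigma_j$.

Let $Q$ draw the features from $P_X^{\otimes k}$ and an independent $B\sim\mathrm{Bernoulli}(\bar a)$. The variables $\zeta(x_i)$ are independent and uniform on $\{\pm\gamma\}$. The law $P_\sigma$ of one annotated group therefore satisfies
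$$\chi^2(P_\sigma\|Q)=\frac{\sum_{S\neq\emptyset}a_S^2\gamma^{2|S|}}{\bar a(1-\bar a)}\le\gamma^{2q}.$$
So the mutual information $I$ between $\sigma$ and the data is at most $n\gamma^{2q}=d'/20$.

Put $v_j=(\hat h(j,+)-\hat h(j,-))/2$ and $X=|\langle\sigma,v\rangle|/d'$. Then $\mathcal E(\hat h)=\gamma(1-X)/2$. As in Russo and Zou (2016), the Donsker–Varadhan inequality and Hoeffding's lemma give, for every $\lambda>0$,
$$\lambda\,\mathbb E|\langle\sigma,v\rangle|\le I+\log2+\lambda^2d'/2 .$$
Optimizing $\lambda$ yields $\mathbb EX\le\sqrt{0.1+\log2}<0.9$. By Markov's inequality, $X<0.95$ with probability greater than $1/20$. On that event $\mathcal E(\hat h)>\gamma/40\ge\frac1{80}(d/n)^{1/(2q)}$. Some fixed $\sigma$ attains this probability.

**Part (b).** In view of (a), it suffices to obtain the second term of $\rho$. Let $P_X$ be uniform on two shattered points, and compare
$$\zeta_0=(\gamma,-\gamma),\qquad\zeta_1=\zeta_0+2\gamma=(3\gamma,\gamma),\qquad 3\gamma=2^{-k-1}\left(\frac{\log(1/\delta)}n\right)^{1/(2p+2)}.$$
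Under $\zeta_0$ the best classifier separates the two points, and under $\zeta_1$ it merges them. The wrong choice costs $\gamma/2$.

We claim that only monomials of degree at least $p+1$ distinguish the two populations. For odd $r$ this holds because $q=p+1$.

For even $r$, equation (2) says that the derivatives of $a-\bar a$ of order less than $r$ vanish at every point $(\xi,\dots,\xi)$. Comparing powers of $\xi$ shows the same for its homogeneous part of degree $r$. By Taylor's formula, that part is unchanged when a constant is added to all arguments. The next possible degree is $r+2=p+1$, which proves the claim.

The two conditional release probabilities thus differ by at most $2^{k+1}b(3\gamma)^{p+1}$. Since $|\zeta_0|,|\zeta_1|\le1/2$, each label sequence has conditional probability at least $4^{-k}$. Each release probability $P$ therefore satisfies $P\ge2^{-k}\bar a$ and $1-P\ge2^{-k}(1-\bar a)$, so $P(1-P)\ge2^{-k-1}b$.

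Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the total over $n$ groups is at most
$$n\,2^{3k+3}(3\gamma)^{2p+2}\le\tfrac12\log(1/\delta).$$
The Bretagnolle–Huber inequality (Tsybakov 2009, Theorem 2.2) says that, between two laws with divergence $D$, every test errs under one of them with probability at least $e^{-D}/4$. Here this is at least $\sqrt\delta/4>\delta$. ∎

## G. Limitation and Future Work

The privacy guarantee covers any $t+1$ complete records of a group, and it assumes that groups are drawn independently. An adversary who predicts further members' labels from their features has additional information that the guarantee does not cover.

The rate theorems concern two classes, and the learner assumes exact optimization over $\mathcal H$. Minimax rates for $K\ge3$ and computationally efficient learners remain open.
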